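# Cache Misses of Lazy Conditional Gradient in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The lazy conditional gradient algorithm of Braun, Pokutta and Zink answers most of its queries from a cache in experiments, but its analysis counts only iterations, of which it needs $O(1/\varepsilon)$. We study the worst-case number of actual linear programs (LPs) solved by its parameter-free version with exact line search. With the original caching rule, it can solve $\Omega(1/\varepsilon)$ LPs without a single cache hit, even when projecting a point onto a polytope in $\mathbb R^3$. For oracle accuracy $K>1$, changing one threshold gives $O(\varepsilon^{-1+2^{-n}})$ LP calls for smooth convex objectives in every fixed dimension $n$, provided that LPs are solved exactly and nothing is evicted from the cache. This exponent is optimal up to an additive constant in the dimension: for $n\ge31$ there are instances on which every implementation of the oracle has to produce $\Omega(\varepsilon^{-1+2^{28-n}})$ distinct vertices. Thus caching loses its worst-case advantage at dimension $(1+o(1))\log_2\log_2(1/\varepsilon)$. The hard instances depend on $\varepsilon$.

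## 1 Introduction

Conditional gradient algorithms [Frank and Wolfe, 1956] solve

$$\min_{x\in P}f(x),$$

where $f$ is smooth and convex and $P\subseteq\mathbb R^n$ is a polytope. They access $P$ through an oracle $\mathrm{LP}_P(c)$ that returns a vertex minimizing $c\cdot x$. Since this oracle is often the bottleneck, Braun, Pokutta and Zink [2016] replaced it with a weaker one.

> **Oracle 1. Weak separation $\mathrm{LPsep}_P(c,x,\Phi,K)$.**
> Return either a vertex $y$ with $c\cdot(x-y)>\Phi/K$, or **false**. The answer **false** is allowed only if $c\cdot(x-z)\le\Phi$ for all $z\in P$.

We study their parameter-free algorithm (Algorithm 7 in their paper).

> **Algorithm 1. Lazy Conditional Gradient (LCG).**
> *Input:* start vertex $x$, accuracy $K\ge1$.
> 1. Set $\Phi\leftarrow\Phi_0:=\max_{v\in P}\nabla f(x)\cdot(x-v)/2$.
> 2. Set $v\leftarrow\mathrm{LPsep}_P(\nabla f(x),x,\Phi,K)$.
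> 3. If $v=$ **false**, halve $\Phi$. Otherwise replace $x$ by a minimizer of $f$ on the segment $[x,v]$.
> 4. Go to Line 2.

The savings come mainly from answering Oracle 1 out of a cache.

> **Algorithm 2. Weak separation with a cache and threshold $\Phi'$.**
> 1. If a cached vertex $y$ has $c\cdot(x-y)>\Phi/K$, return any such $y$. This is a *hit*.
> 2. Otherwise compute $y\leftarrow\mathrm{LP}_P(c)$. This is a *miss*.
> 3. If $c\cdot(x-y)>\Phi'$, cache $y$ and return it. Otherwise return **false**.

The original implementation has $\Phi'=\Phi/K$, and we call it *plain*. The choice $\Phi'=\Phi$ also implements Oracle 1, and we call it *guarded*.

Braun et al. report hit rates that often exceed 99%. Their theorems, however, do not distinguish a vertex found in the cache from one found by an LP. This leaves three questions.

1. Is the number of misses of smaller order than the iteration bound, at least in fixed dimension?
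2. How much can a better implementation of Oracle 1 save?
3. Do the misses essentially stop once the minimizer lies in the convex hull of the cache, as their final remarks assert?

The answer to the first question is no for the plain oracle and yes for the guarded one with $K>1$. For the second, the best possible saving in dimension $n$ is a factor $(1/\varepsilon)^{\Theta(2^{-n})}$. The answer to the third is no, whatever the implementation.

### Related Work

The bound of $\Omega(1/\varepsilon)$ LP calls in [Jaggi, 2013; Lan, 2013] covers lazy algorithms, but it uses dimension of order $1/\varepsilon$. The recent oracle lower bounds of Grimmer and Liu [2026] and Pokutta [2026] are also high-dimensional. In fixed dimension, methods that choose their objectives by cutting planes need only logarithmically many LP calls; see [Grötschel et al., 1988] and the recent preprint [arXiv:2612.41315]. Our lower bounds therefore concern LCG, and not all algorithms with an LP oracle.

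The classical zigzagging example of Canon and Cullum [1968] is slow in fixed dimension. It reuses a fixed set of vertices, so a cache absorbs almost all of its calls. Cache hit criteria for block-coordinate methods were analyzed by Osokin et al. [2016], and further lazy variants are surveyed in [Braun et al., 2022]. We know of no earlier polynomial lower bound on the misses of LCG in fixed dimension, and of no $o(1/\varepsilon)$ upper bound that is uniform over polytopes of a given dimension.

Our upper bound builds on volume arguments from polytope approximation [Dudley, 1974; Bronshteyn and Ivanov, 1975] and on the parametrization of monotone sets by Minty [1962]. Packings of caps are studied in depth by Arya et al. [2019]. Applied directly, such arguments give an exponent that grows linearly in $n$. We keep it below one by using that the gradients lie on a short curve.

Our main construction lets the iterates circulate along nearly flat level sets. This idea goes back to Powell [1973], and Bolte et al. [2022] used it to show that Frank–Wolfe iterates need not converge. We obtain the objective from the interpolation theorem of Taylor et al. [2017].

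### Contribution

All results concern LCG with exact line search. In this summary $K$ is fixed, and the smoothness constant, the diameter and $\Phi_0$ are at most $1$.

1. *Plain caching can be useless.* For $f=\frac12\|x\|^2$ in $\mathbb R^3$, the first $\Omega(1/\varepsilon)$ iterations can all be misses (Theorem 3.1).
2. *Guarded caching provably saves calls.* For $K>1$ and fixed $n$, there are $O(\varepsilon^{-1+2^{-n}})$ misses (Theorem 4.1). For quadratic objectives there are $O(n\varepsilon^{-n/(n+2)}\log(1/\varepsilon))$ misses (Proposition 4.3).
3. *No oracle does much better.* For $n\ge31$, a suitable smooth convex instance forces every weak separation oracle to return $\Omega(\varepsilon^{-1+2^{28-n}})$ distinct vertices, although the minimizer lies in the convex hull of the first twenty (Theorem 5.1). This covers all caching rules, early termination, and separation through augmentation.

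### Outline

Section 2 fixes notation. Section 3 presents the three-dimensional example, Section 4 the upper bounds, and Section 5 the lower bound for arbitrary oracles. Section 6 discusses limitations and open questions.

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm. The function $f\colon\mathbb R^n\to\mathbb R$ is convex and $\beta$-smooth, i.e., its gradient is $\beta$-Lipschitz. The diameter of $P$ is at most $D$, and we put $C:=\beta D^2$. The *primal gap* of $x$ is $f(x)-\min_Pf$. The *gain* of $v$ at $x$ is

$$\phi_x(v):=\nabla f(x)\cdot(x-v),$$

which is an affine function of $v$.

A call to Oracle 1 is *positive* if it returns a vertex and *negative* otherwise. The cache is initially empty or contains the start vertex, and nothing is removed from it. A *phase* is a maximal run of iterations with the same $\Phi$. We use two known results.

**Lemma 2.1** ([Braun et al., 2016, proof of Theorem 4.2]). *In a phase with value $\Phi$, the primal gap is at most $2\Phi$. The phase has at most $4K$ positive calls if $\Phi\ge KC$, and at most $4K^2C/\Phi$ otherwise.*

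**Lemma 2.2** ([Taylor et al., 2017, Theorem 4]). *Suppose that finitely many triples $(x_i,g_i,f_i)$ satisfy*

$$f_i-f_j-g_j\cdot(x_i-x_j)>\frac{\|g_i-g_j\|^2}{2\beta}\qquad(i\ne j).$$

*Then some $\beta$-smooth, strictly convex $f$ has $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$.*

The conditions of the cited theorem are continuous in the modulus of strong convexity. Our strict inequalities therefore imply them for a small positive modulus.

## 3 Plain Caching: a Basic Example

The plain oracle stores a new vertex even if it is only marginally better than a cached one. We exploit this with a slowly rotating zigzag whose best gain stays exactly constant.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. For every $K\ge1$ and every sufficiently small $\varepsilon>0$, there are a polytope $P\subseteq\mathbb R^3$ of diameter at most $1$ and a start vertex such that, for $f(x)=\frac12\|x\|^2$ and the plain oracle, each of the first $c/\varepsilon$ iterations of LCG is a miss at a point with primal gap greater than $\varepsilon$.*

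*Proof.* Let $\Lambda$ be a large absolute constant and let $m\ge\Lambda$ be an integer that is large in terms of $K$. Put $T:=\Lambda m$ and $\delta:=1/m$, so that $\delta^2\le1/T\le\delta$. Implied constants do not depend on $\Lambda$, $m$ or $K$.

*The trajectory.* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. For $0\le t\le m+1$ let

$$x_t:=(u_t,z_t),\qquad u_t:=(-1)^tr_te^{\mathrm it\delta},\qquad r_t:=\frac1{\sqrt{8(T-t)}}.$$

Here $z_0:=T$, and $z_{t+1}$ is the larger root of $z(z_t-z)=r_{t+1}^2+r_tr_{t+1}\cos\delta$. Thus $0<z_t-z_{t+1}=O(T^{-2})$, and the steps $d_t:=x_{t+1}-x_t$ satisfy

$$x_{t+1}\cdot d_t=0,\qquad f(x_t)-f(x_{t+1})=\frac{\|d_t\|^2}2=\frac1{4(T-t)}+O(T^{-2}).\tag{1}$$

For $0\le t\le m$ let $v_t:=x_t+d_t/\|d_t\|^2$. Then $\phi_{x_t}(v_t)=1$, and line search from $x_t$ towards $v_t$ ends at $x_{t+1}$.

*All other gains are smaller.* Let $0\le s,t\le m$ and $k:=t-s\ne0$. We show that

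$$1-\phi_{x_t}(v_s)=f(x_s)-f(x_t)-\frac{\|x_t-x_s\|^2}2+\frac{(x_t-x_s)\cdot d_s}{\|d_s\|^2}\tag{2}$$

is positive. By (1) and the definition of $r_t$,

$$f(x_s)-f(x_t)=\frac k{4(T-s)}+O\Big(\frac{k^2}{T^2}\Big),\qquad\rho_k:=\frac{r_{s+k}}{r_s}=1+\frac k{2(T-s)}+O\Big(\frac{k^2}{T^2}\Big).$$

Up to an error $O(|k|T^{-3})$ from the third coordinate, the last term of (2) equals

$$\operatorname{Re}\frac{u_t-u_s}{u_{s+1}-u_s}=\operatorname{Re}\big[(1-(-1)^k\rho_ke^{\mathrm ik\delta})\,w\big],\qquad w:=\frac1{1+\rho_1e^{\mathrm i\delta}}.$$

We have $\operatorname{Re}w=\frac12+O(1/T)$ and $|\operatorname{Im}w|=\frac\delta4(1+O(1/T))$. Note also that $|k\delta|\le1$.

For odd $k$ this term is at least $\frac12-O(\delta)$. The rest of (2) is $O(1/\Lambda)$, so (2) is positive.

For even $k$ the term equals

$$(1-\rho_k)\operatorname{Re}w+\rho_k\big[(1-\cos k\delta)\operatorname{Re}w+\sin(k\delta)\operatorname{Im}w\big].$$

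The first summand cancels $f(x_s)-f(x_t)$ up to $O(k^2/T^2)$. We have $1-\cos k\delta\ge\frac{11}{24}k^2\delta^2$, and $|k|\ge2$ gives $\frac\delta4|\sin k\delta|\le\frac18k^2\delta^2$. Hence the second summand is at least $k^2\delta^2/20$. Finally,

$$\|x_t-x_s\|=O(|k|\delta/\sqrt T)=O(|k|/T)\qquad(k\text{ even}).\tag{3}$$

So (2) is at least $(\Lambda^2/20-O(1))k^2/T^2$, which is positive for large $\Lambda$.

We may therefore fix $\theta\in(\frac34,1)$ with $\phi_{x_t}(v_s)\le\theta$ for all $s\ne t$.

*The start vertex.* Let $\hat x:=x_0-\tau d_0$. Then $\phi_{\hat x}(v_0)=(1+\tau)(1+\tau\|d_0\|^2)$, and we choose $\tau\in(0,2K)$ so that this equals $2K\theta$. Let $P:=\operatorname{conv}\{\hat x,v_0,\dots,v_m\}$. The point $\hat x$ is a vertex, as it has the largest third coordinate. Moreover,

$$\phi_{x_t}(\hat x)=f(x_t)-f(\hat x)+\tfrac12\|x_t-\hat x\|^2\le O(K^2/T)<\theta.$$

We claim that $v_0$ is the unique LP solution at $\hat x$. Since $x_0\cdot(v_s-v_0)>0$ for $s\ge1$, it suffices to show that

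$$d_0\cdot(v_s-v_0)=d_0\cdot(x_s-x_0)+\frac{d_0\cdot d_s}{\|d_s\|^2}-1\le0.$$

For odd $s$ the first term is $O(1/T)$ and $d_0\cdot d_s<0$. For even $s$ the first term is $O(s\delta/T)$ by (3). Both $r_s/r_0$ and $r_{s+1}/r_1$ are at least $1+s/(2T)$, so the second term is at most $\|d_0\|/\|d_s\|\le1-s/(3T)$. The claim follows in both cases.

*The run.* Started at $\hat x$, LCG has $\Phi_0/K=\theta$. Its first call is a miss, returns $v_0$, and leads to $x_1$. At $x_t$ with $1\le t\le m$, every cached vertex has gain at most $\theta$, and the LP returns $v_t$ with gain $1$. So all these calls are positive misses.

By (1), the primal gap is at least $1/(10\Lambda)$ for $t\le m/2$. The diameter of $P$ is $O(\sqrt T)$. After scaling $P$ to diameter $1$, these primal gaps are $\Omega(1/(\Lambda^2m))$. It remains to take $m$ to be a small constant multiple of $1/\varepsilon$. ∎

## 4 Guarded Caching

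Let $K>1$, and consider two positive misses of the guarded oracle in the same phase. Let $g_i,g_j$ be their gradients and $v_i,v_j$ their answers, with $i$ the earlier one. At the later miss, $v_i$ has gain at most $\Phi/K$ and $v_j$ has gain greater than $\Phi$. Also $g_i\cdot(v_j-v_i)\ge0$, because $v_i$ is an LP solution. Hence

$$(g_j-g_i)\cdot(v_i-v_j)\ge\Delta:=(1-1/K)\Phi.\tag{4}$$

Both upper bounds rest on this separation.

### 4.1 Smooth convex objectives

**Theorem 4.1.** *Let $K>1$ and $0<\varepsilon<2\Phi_0$. With the guarded oracle, the number of misses of LCG at points with primal gap greater than $\varepsilon$ is at most*

$$7\cdot120^n(n+1)!\left(\frac{8K^2}{K-1}\cdot\frac C\varepsilon\right)^{1-2^{-n}}+(4K+1)\left\lceil\log_2\frac{2\Phi_0}\varepsilon\right\rceil.$$

The proof uses the following packing lemma.

**Lemma 4.2.** *Let $Q\subseteq\mathbb R^n$ be compact and convex with diameter at most $1$. For $1\le j\le M$ let $v_j$ maximize $u_j\cdot v$ over $Q$. Suppose that $(u_i-u_j)\cdot(v_i-v_j)\ge1$ for $i\ne j$, and that $\sum_j\|u_{j+1}-u_j\|\le L$ with $L\ge1$. Then*

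$$M\le2\cdot120^n(n+1)!\,L^{1-2^{-n}}.$$

*Proof.* We sort the indices into $n+1$ types by the shape of a cap around $v_j$, and count each type at its own scale.

Assume $0\in Q$. Put $\eta:=1/20$, $a:=L^{2^{-n}}$, and $\rho_k:=a^{2^k}\le L$ for $0\le k\le n$. For $v\in Q$ define the slack $s(u,v):=\max_{y\in Q}u\cdot(y-v)$. For $v,v'\in Q$ we have

$$(u-u')\cdot(v-v')\ge-s(u,v)-s(u',v').\tag{5}$$

*Types.* Consider the cap $Q_j:=\{v\in Q:s(u_j,v)\le\eta\}$. Start with $k=0$ and the subspace $F_j=\{0\}$. As long as some point of $Q_j-v_j$ has distance greater than $1/\rho_k$ from $F_j$, add it to the generators of $F_j$ and increase $k$ by one. The final $k\le n$ is the *type* of $j$.

The chosen points and the origin span a simplex $\Sigma_j\subseteq F_j\cap(Q_j-v_j)$. Its $k$-dimensional volume is at least

$$\frac1{k!\,\rho_0\cdots\rho_{k-1}}=\frac a{k!\,\rho_k}.$$

From now on fix a type $k$ and write $\rho:=\rho_k$.

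Let $W_j$ be the ball of radius $\eta\rho$ about the origin of $F_j^\perp$. By the stopping rule, $|w\cdot(v-v_j)|\le\eta$ for all $w\in W_j$ and $v\in Q_j$. We claim that

$$s(u_j+w,v)\le3\eta\qquad(w\in W_j,\ v\in Q_j).\tag{6}$$

If $y\in Q_j$, then $(u_j+w)\cdot(y-v_j)\le\eta$. If $y\in Q$ has slack $\lambda:=s(u_j,y)>\eta$, then $v_j+(\eta/\lambda)(y-v_j)$ lies in $Q_j$. This gives $w\cdot(y-v_j)\le\lambda$, and so $(u_j+w)\cdot(y-v_j)\le0$. Thus $s(u_j+w,v_j)\le\eta$. Replacing $v_j$ by $v\in Q_j$ adds at most $2\eta$, which proves (6).

*Packing.* We next show that the sets

$$Z_j:=u_j+\rho v_j+\tfrac12(W_j+\rho\Sigma_j)$$

of type $k$ are pairwise disjoint. A common point of $Z_i$ and $Z_j$ would give $U+\rho V=0$, where

$$U=u_i-u_j+\tfrac12(w_i-w_j),\qquad V=v_i-v_j+\tfrac12(\sigma_i-\sigma_j)$$

for some $w_l\in W_l$ and $\sigma_l\in\Sigma_l$. In particular $U\cdot V\le0$.

On the other hand, $2U$ is the sum of $u_i-u_j$ and $(u_i+w_i)-(u_j+w_j)$, and $2V$ splits in the same way. So $4U\cdot V$ is a sum of four products. One is at least $1$ by assumption, and the other three are at least $-6\eta$ by (5) and (6). Hence $U\cdot V>0$, a contradiction.

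Let $\omega_l$ be the volume of the $l$-dimensional unit ball, and note that $\omega_n\le2^k\omega_{n-k}$. Then

$$\operatorname{vol}Z_j\ge2^{-n}\omega_{n-k}\eta^{n-k}\rho^{n-1}a/k!.$$

If $u_j$ lies in a given ball of radius $\rho$, then $Z_j$ lies in the concentric ball of radius $3\rho$. Comparing volumes, the smaller ball contains at most $120^nn!\,\rho/a$ points $u_j$ of type $k$. The path through the $u_j$ is covered by at most $2L/\rho$ balls of radius $\rho$. So each type has at most $2\cdot120^nn!\,L/a$ members. ∎

*Proof of Theorem 4.1.* By Lemma 2.1 only the phases with $\Phi>\varepsilon/2$ matter. The second term of the bound covers their negative calls and all their calls with $\Phi\ge KC$.

Consider a phase with $\Phi<KC$. A line search step from $x$ to $x'$ satisfies $\nabla f(x')\cdot(x-x')\ge0$. Smoothness and convexity then give

$$f(x)-f(x')\ge\frac{\|\nabla f(x)-\nabla f(x')\|^2}{2\beta}.$$

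By Lemma 2.1 and the Cauchy–Schwarz inequality, the path of the gradients in this phase has length at most $\sqrt{(4K^2C/\Phi)\cdot4\beta\Phi}=4K\beta D$.

By (4), Lemma 4.2 applies to the positive misses of the phase with

$$Q=P/D,\qquad u_j=-\frac D\Delta g_j,\qquad L=\frac{4K^2C}{(K-1)\Phi}.$$

Over the phases, the resulting bounds form a geometric series with ratio at most $2^{-1/2}$. Its sum is at most the first term of the theorem. ∎

### 4.2 Quadratic objectives

For quadratics, the step sizes of a phase have a bounded sum. This leads to a much better dependence on the dimension.

**Proposition 4.3.** *In the setting of Theorem 4.1, let $f$ be a convex quadratic and $N:=C/\varepsilon\ge2$. Then the first term of the bound can be replaced by $O(nN^{n/(n+2)}\log N)$, with a constant depending only on $K$.*

*Proof.* Implied constants may depend on $K$. Fix a phase with $\varepsilon/2<\Phi<KC$. A step with gain $G$ has step size $\gamma\ge\min\{1,G/C\}$ and decreases $f$ by at least $\gamma G/2$. As $G>\Phi/K$, the step sizes sum to at most $4K$. Discard the at most $16K$ steps with $\gamma\ge1/4$. Split the others into $O(1)$ blocks of consecutive steps, each with total step size at most $1/2$.

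Let $\bar x$ be the point reached at the end of a block. It is a convex combination of points of $P$ in which the answer $v_i$ of step $i$ has weight at least $\gamma_i/2\ge G_i/(2C)$. For a miss $j$ in the block, convexity and descent give $g_j\cdot(\bar x-v_j)\le G_j$. Since $v_j$ minimizes $g_j$ over $P$,

$$\sum_iG_i\,g_j\cdot(v_i-v_j)\le2CG_j,$$

and all terms are nonnegative.

The gains lie between $\Phi/K$ and $C$. Group the misses of the block into $O(\log N)$ classes, so that gains in one class differ by a factor of at most $2$. Let $J$ be a class of size $M$, and let $\bar v$ be the mean of its vertices. Put $R:=C/M$ and

$$\|g\|_J:=\frac1M\sum_{i\in J}|g\cdot(v_i-\bar v)|.$$

For $j\in J$, the nonnegative numbers $g_j\cdot(v_i-v_j)$ with $i\in J$ have mean at most $4R$. Hence $\|g_j\|_J\le8R$.

Project the $g_j$ orthogonally onto the span of the $v_i-\bar v$, on which $\|\cdot\|_J$ is a norm. Choose an Auerbach basis $(a_l)$ for this norm, i.e., a basis of unit vectors in which all coordinates of any $g$ have absolute value at most $\|g\|_J$. Let $\tilde g_j$ be the coordinate vector of $g_j$, and let $\tilde v_j:=(a_l\cdot(v_j-\bar v))_l$. Pad both with zeros to length $n$.

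Then $\|\tilde g_j\|_1\le8nR$, and at least $M/2$ indices have $\|\tilde v_j\|_1\le2n$. For these indices the points $R\tilde v_j-\tilde g_j$ have $\ell_1$-norm at most $10nR$. By (4), their pairwise Euclidean distances are at least $2\sqrt{R\Delta}$. The open cubes of side $2\sqrt{R\Delta/n}$ centered at them are therefore disjoint. An $\ell_1$-ball of radius $r$ has volume at most $(2er/n)^n$, so

$$M/2\le\Big(e+10e\sqrt{nR/\Delta}\Big)^n.$$

Lemma 2.1 gives $R/\Delta\ge1/(4K^2)$. Thus $M\le\big(O(nC/(M\Phi))\big)^{n/2}$, i.e., $M=O(n(C/\Phi)^{n/(n+2)})$. Summing over classes, blocks and phases finishes the proof. ∎

## 5 A Lower Bound for Every Weak Separation Oracle

We now show that for general smooth convex objectives, the exponent of Theorem 4.1 has the right form.

**Theorem 5.1.** *For every $K\ge1$ there are $c,\varepsilon_0>0$ such that the following holds for all $n\ge31$ and $0<\varepsilon\le\varepsilon_0$. There are a polytope $P\subseteq\mathbb R^n$ of diameter at most $1$, a $1$-smooth strictly convex $f$, and a start vertex with $\Phi_0\le1$ such that, with any implementation of Oracle 1, LCG receives at least*

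$$c\,(1/\varepsilon)^{1-2^{28-n}}$$

*distinct vertices while its primal gap is greater than $\varepsilon$. The minimizer of $f$ lies in the convex hull of the first twenty answers.*

The instance has two parts. The *counter* is a short curve of linear objectives that keeps asking for new vertices. The *clock* is a cycle of twenty vertices that lets the gradient follow this curve while $f$ barely decreases.

Let $\mu>0$ be small in terms of $K$, and let the integer $b$ be large in terms of $\mu$. Put

$$B:=b^2,\qquad T:=B^5,\qquad\gamma:=B^{-2},\qquad\zeta:=\mu^3/T.$$

For two times $s,t$ we write $m:=\min\{|s-t|,B\}$. Unless stated otherwise, implied constants in this section are absolute.

### 5.1 The counter

A digit with $b_i$ values can be stored in one dimension, at a cost of roughly $b_i$ units of curve length per change. Higher digits change rarely, so each can have about as many values as all lower digits have states together. This repeated squaring produces the term $2^{-n}$.

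**Lemma 5.2.** *Let $d\ge0$ be an integer with $\alpha:=b^{2^{-d}}\ge2$. There are $M=\Omega(T/\alpha)$ integer times $20=t_1<\dots<t_M<T$ and vectors $p_1,\dots,p_M,u_0,\dots,u_T\in\mathbb R^{d+11}$ such that:*

*(i) each $p_j$ has norm $O(1)$ and first coordinate $1$;*

*(ii) $\|u_t\|=O(B)$ and $\|u_{t+1}-u_t\|=O(1)$;*

*(iii) $u_t\cdot p_j\le0$ for all $t$ and $j$, while $u_{t_j}\cdot p_j=0$ and $u_{t_j}\cdot p_i\le-1$ for $i\ne j$.*

*Proof.* We use $d+9$ digits with bases $b_i$ and weights $w_i$. For $i\le d$ let $b_i:=\lceil4\alpha^{2^{i-1}}\rceil$ and $w_i:=2^i$. For $i>d$ let $b_i:=b$ and $w_i:=1$. For an integer vector $q$ with $0\le q_i<b_i$, define

$$p(q):=\Big(1,\ \Big(\frac{q_i}{w_ib_i}\Big)_i,\ \frac{\|q\|^2}B\Big),\qquad u(q):=\big(-\|q\|^2,\ (2w_ib_iq_i)_i,\ -B\big).$$

Then $u(q)\cdot p(q')=-\|q-q'\|^2$. We have $2^d\le\log_2b$, and $b_i\le5\sqrt b$ for $i\le d$. Hence $\|p(q)\|=O(1)$ and $\|u(q)\|=O(B)$. Changing $q_i$ by one changes $u(q)$ by $O(w_ib_i)$.

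For $i\le d+1$ we have $b_1\cdots b_{i-1}\ge4^{i-1}\alpha^{2^{i-1}-1}$. So there are at least $T/\alpha$ vectors $q$, and

$$\sum_i\frac{w_ib_i}{b_1\cdots b_{i-1}}\le\sum_{i\le d}20\alpha2^{-i}+9\alpha\le29\alpha.\tag{7}$$

List the vectors as $q^1,q^2,\dots$ in reflected Gray code order, with the first digit running fastest. Each step changes one digit by one, and digit $i$ changes only at steps whose number is divisible by $b_1\cdots b_{i-1}$.

Keep the first $M:=\lfloor T/(30\alpha)\rfloor$ vectors. Put $t_{j+1}:=t_j+w_ib_i$ if step $j$ changes digit $i$. By (7), $t_M\le20+29\alpha M<T$. Let $p_j:=p(q^j)$ and $u_{t_j}:=u(q^j)$. Interpolate $u_t$ linearly between consecutive times $t_j$, and keep it constant before $t_1$ and after $t_M$. All three properties follow. ∎

### 5.2 The clock

We index the coordinates $X[i]$ and the unit vectors $e_i$ of $\mathbb R^{20}$ modulo $20$. The linear functions in the next lemma will be the clock's contribution to the gain. The parameter $\kappa$ decides whether the next vertex of the cycle is attractive.

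**Lemma 5.3.** *For $0\le t\le2T$ there are points $\xi_t$ of the standard simplex in $\mathbb R^{20}$, with coordinates at most $2/3$, and linear functions $\ell_t^\kappa$ for $\kappa\in\{\mu,1\}$, with coefficients $O(1)$, such that each $\ell=\ell_t^\kappa$ satisfies:*

*(i) $\xi_t=(1-\gamma_t)\xi_{t-1}+\gamma_te_t$ with $\gamma_t=\Theta(\gamma)$, for $t\ge1$;*

*(ii) $\ell(\xi_t)=\ell(e_t)=0$ and $\ell(e_{t+1})=\kappa+O(\mu)$, while $\ell(e_i)\le O(\mu)$ for all other $i$ and $|\ell(\xi_s)|=O(\mu)$ for all $s$;*

*(iii) $\ell(\xi_s)\ge(s-t)\zeta+\Omega(\mu^2\gamma^2m^2)$ for all $s\notin\{t-1,t\}$.*

*Proof.* We encode the time in a vector with ten entries, keep two copies of it, and refresh one entry per step.

*The points.* For integers $|r|\le T/2$, let $a(r)\in\mathbb R^{10}$ have the nine entries

$$\frac{2+r/T}{80},\qquad\frac{2+\cos(r/B^i)}{80},\qquad\frac{2+\sin(r/B^i)}{80}\qquad(i=2,3,4,5),$$

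and a tenth entry that makes the sum $1/2$. All entries are at least $1/80$, and the tenth is at least $13/80$. From $r$ to $r+1$, each entry therefore changes by a factor in $[1-\gamma,1+\gamma]$.

Let $\lambda:=1+2\gamma$ and $y(r):=\lambda^ra(r)$. A fixed invertible matrix maps $a(r)$ to the vector consisting of $1$, $r/T$, and the eight sines and cosines. So there is a matrix $A=I+O(\gamma)$ with

$$y(r+1)=Ay(r),\qquad y_k(r+1)-y_k(r)=\Theta(\gamma\lambda^r)>0\quad(0\le k\le9).$$

Write $r_t:=\lfloor t/10\rfloor$ and $W_{10r+k}:=y_k(r)$, and define

$$X_t:=\sum_{i=0}^{19}W_{t-i}\,e_{t-i},\qquad\xi_t:=X_t/\|X_t\|_1.$$

We use this definition for $t=2T+1$ as well. Call the coordinate blocks $\{0,\dots,9\}$ and $\{10,\dots,19\}$ *registers*. Both registers of $X_s$ equal $y(r_s-1)+O(\gamma\lambda^{r_s})$. Thus $\|X_s\|_1=(1+O(\gamma))\lambda^{r_s}$, and the coordinates of $\xi_s$ are at most $2/3$. Property (i) follows from $X_t-X_{t-1}=(W_t-W_{t-20})e_t$.

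Now fix $t$, and let $Y$ be the projection onto the register that does not contain coordinate $t$. If $s\equiv t\pmod{20}$, then $YX_s=y(r_s-1)$ exactly.

*Reading the position in the cycle.* For $t+1\le j\le t+9$ and $k:=j\bmod10$, let

$$E_j(X):=X[j]-X[j+10]+\big(A^{r_j-r_t-1}(A-I)YX\big)_k.$$

This function does not involve $X[t]$. At $X_t$ its three terms are $W_{j-20}$, $-W_{j-10}$ and $W_{j-10}-W_{j-20}$, so it vanishes there. In the same way it vanishes at every $X_s$ with $s\equiv t\pmod{20}$.

For arbitrary $s$, put $h:=y_k(r_s+1)-y_k(r_s)$. Up to errors $O(\gamma^2\lambda^{r_s})$, the last term of $E_j(X_s)$ equals $h$, and $X_s[j]-X_s[j+10]$ equals $\pm h$. The sign is positive exactly when coordinate $j$ was refreshed more recently than coordinate $j+10$, i.e., when $(s-j)\bmod20\le9$. In that case $E_j(\xi_s)$ is positive and of order $\gamma$. Otherwise $|E_j(\xi_s)|=O(\gamma^2)$.

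If $s\not\equiv t,t-1\pmod{20}$, then the positive case occurs for at least one $j$. Hence $E:=\kappa E_{t+1}+\mu\sum_{j=t+2}^{t+9}E_j$ satisfies

$$E(\xi_s)\ge\Omega(\mu\gamma)\qquad\text{for }s\not\equiv t,t-1\pmod{20}.\tag{8}$$

*Reading the time.* Let $\psi(\tau):=\sum_{i=2}^5(1-\cos(\tau/B^i))$. For $|\tau|\le T$, the term with the least $i\ge2$ such that $|\tau|\le B^i$ shows that

$$\psi(\tau)\ge\tfrac13\gamma^2\min\{|\tau|,B\}^2.\tag{9}$$

By the addition formula for the cosine, there is a linear function $H$ on $\mathbb R^{10}$ with coefficients $O(1)$ and

$$H(a(r_t-1+\tau))=\psi(\tau)+10\mu\tau/T.$$

Define $\ell(X):=E(X)+\mu^2H(YX)$.

*Verification.* Both summands of $\ell$ vanish at $\xi_t$ and at $e_t$. Up to $O(\gamma+\mu^2)$, the coefficients of $\ell$ are $\kappa$ at coordinate $t+1$, and $-\kappa$, $\pm\mu$ or $0$ elsewhere. Also $|E(\xi_s)|=O(\gamma)$ for all $s$. This proves (ii).

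For (iii), first let $s\not\equiv t,t-1\pmod{20}$. Since $Y\xi_s=a(r_s-1)+O(\gamma)$ and $\psi\ge0$, we obtain from (8)

$$\ell(\xi_s)\ge\Omega(\mu\gamma)+(s-t)\zeta-O(\mu^2\gamma).$$

This suffices because $\gamma\ge\gamma^2m^2$.

Otherwise choose $s'\in\{s,s+1\}$ with $s'\equiv t\pmod{20}$. Then $s'\ne t$. If $s'=s+1$, then $\ell(\xi_{s'})=(1-\gamma_{s'})\ell(\xi_s)$ because $\ell(e_t)=0$. In either case

$$\ell(\xi_s)=(1+O(\gamma))\Big(\mu^2\psi\Big(\frac{s'-t}{10}\Big)+(s'-t)\zeta\Big).$$

By (9), the term with $\psi$ is $\Omega(\mu^2\gamma^2m^2)$. Since $|s-t|/T\le2\gamma m^2$, the error $O(\gamma|s'-t|\zeta)$ is only $O(\mu^3\gamma^2m^2)$. Together with $s'\ge s$, this proves (iii). ∎

### 5.3 The instance

*Proof of Theorem 5.1.* Let $d:=\min\{n-31,\lfloor\log_2\log_2b\rfloor\}$. We work in $\mathbb R^{20}\times\mathbb R^{d+11}$, padded with zero coordinates to dimension $n$. Let $\hat e$ be the first unit vector of the second factor. We prescribe iterates, gradients and function values, and then interpolate.

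*Iterates.* Let $z_0:=-\zeta\hat e$. For $1\le t\le T$ let

$$z_t^-:=(1-\gamma_t)z_{t-1},\qquad z_t:=\begin{cases}(1-\zeta)z_t^-+\zeta p_j&\text{if }t=t_j,\\ z_t^-&\text{if }t\notin\{t_1,\dots,t_M\}.\end{cases}$$

The *planned iterates* are the points $x_t:=(\xi_t,z_t)$ for $0\le t\le T$, with $x_t^-:=(\xi_t,z_t^-)$ inserted before $x_t$ whenever $t=t_j$. Both $x_t$ and $x_t^-$ are said to have time $t$. The intended minimizer $x^*:=(\xi_{2T},0)$ has time $2T$. Put

$$v_j:=(\xi_{t_j},p_j),\qquad P:=\operatorname{conv}\{x_0,\ (e_1,0),\dots,(e_{20},0),\ v_1,\dots,v_M\}.$$

The diameter of $P$ is $O(1)$. The point $x_0$ is a vertex, since it is the only generator with a negative $\hat e$-coordinate.

The *target* of $x_t$ is $(e_{t+1},0)$, and the target of $x_{t_j}^-$ is $v_j$. By construction, each planned iterate after $x_0$ lies on the segment from its predecessor to the predecessor's target.

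The recursion gives $\|z_t\|,\|z_t^-\|=O(\zeta/\gamma)$, so each step changes the second component by $O(\zeta)$. Also $\min\{|s-t|,1/\gamma\}\le m^2$. Hence any two of the points above, $(\xi_s,z')$ and $(\xi_t,z)$, with times $s\ne t$ satisfy

$$\|z'-z\|=O(\zeta m^2),\qquad\|\xi_s-\xi_t\|=O(\gamma m^2).\tag{10}$$

*Gradients.* To a planned iterate $x=(\xi_t,z)$ we assign $\ell$ and $u$ as follows.

| Iterate | $\ell$ | $u$ |
|---|---|---|
| $x_t$ with $t\notin\{t_1,\dots,t_M\}$ | $\ell_t^1$ | $u_t$ |
| $x_t^-$ with $t=t_j$ | $\ell_t^\mu$ | $u_t+\hat e$ |
| $x_t$ with $t=t_j$ | $\ell_t^1$ | $u_t+\sigma\hat e$ |

In the last row $\sigma:=u_t\cdot z_t/(1-\hat e\cdot z_t)$, which makes $u\cdot(p_j-z_t)=0$. Both $\sigma$ and, in every row, $u\cdot z$ are $O(B\zeta/\gamma)=O(\mu^3\gamma)$. Define the affine function

$$\phi_x(\xi',z'):=\ell(\xi')+u\cdot z'-(u\cdot z)\,\frac{1-\xi'[t]}{1-\xi_t[t]}.$$

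It vanishes at $x$, so $\phi_x(v)=g_x\cdot(x-v)$ for a vector $g_x$ with $\|g_x+(0,u_t)\|=O(1)$. These functions have two properties.

**(a)** *The value of $\phi_x$ is $1+O(\mu)$ at the target of $x$, and at most $O(\mu)$ at every other generator of $P$.*

Indeed, the last term of $\phi_x$ is $O(\gamma)$ on $P$. At $(e_i,0)$ and at $x_0$, the claim follows from Lemma 5.3(ii). At $v_i$ the value is $u\cdot p_i+O(\mu)$, and the claim follows from Lemma 5.2(i) and (iii).

**(b)** *If $x$ has time $t\ge1$, then $\phi_x$ vanishes on the line of the step leading to $x$, and at $x_{t-1}$.*

It always vanishes at $x$ and at $(e_t,0)$. For $x=x_{t_j}$ it also vanishes at $v_j$, by the choice of $\sigma$, and hence at $x_{t_j}^-$. So in all cases it vanishes on the line through $(e_t,0)$ and $(\xi_t,z_t^-)$, which contains $x_{t-1}$.

*Function values.* Put

$$f_{x_t}:=-t\zeta,\qquad f_{x_t^-}:=-(t-\tfrac12)\zeta,\qquad f_{x^*}:=-2T\zeta,$$

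and let $g_{x^*}:=0$ and $\phi_{x^*}:=0$. Let $x'$ and $x$ be two different points among the planned iterates and $x^*$, with times $s$ and $t$. We claim that

$$R:=f_{x'}-f_x+\phi_x(x')\ge\tfrac14\zeta\max\{1,m^2\}.\tag{11}$$

If $x=x^*$, then $R\ge T\zeta$ and (11) holds. So let $x=(\xi_t,z)$ be a planned iterate, and write $x'=(\xi_s,z')$.

Suppose first that $s\notin\{t-1,t\}$. By (10),

$$\phi_x(x')-\ell(\xi_s)=u\cdot(z'-z)+(u\cdot z)\,\frac{\xi_s[t]-\xi_t[t]}{1-\xi_t[t]}=O(B\zeta m^2)=O(\mu^3\gamma^2m^2).$$

Moreover $f_{x'}-f_x\ge-(s-t)\zeta-\zeta/2$. Lemma 5.3(iii) now gives $R\ge\Omega(\mu^2\gamma^2m^2)$, which implies (11).

For $s\in\{t-1,t\}$ there are three cases.

- If $x'=x_{t-1}$ or $(x',x)=(x_t^-,x_t)$, then $\phi_x(x')=0$ by (b). So $R\ge\zeta/2$.
- If $x'=x_{t-1}^-$ with $t-1=t_j$, then (b) gives $0=(1-\zeta)\phi_x(x')+\zeta\phi_x(v_j)$. As $v_j$ is not the target of $x$, (a) gives $\phi_x(x')\ge-O(\mu\zeta)$. So $R\ge\zeta-O(\mu\zeta)$.
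- If $(x',x)=(x_t,x_t^-)$, then $\phi_x(x')=(1+O(\mu))\zeta$ by (a). So $R\ge\zeta/2-O(\mu\zeta)$.

This proves (11).

By Lemma 5.2(ii), $\|g_{x'}-g_x\|=O(\max\{1,m\})$. So Lemma 2.2 applies with some $\beta=\Theta(1/\zeta)$. It yields a $\beta$-smooth strictly convex $f$ whose gains at the planned iterates are the functions $\phi_x$. Its minimizer is $x^*\in P$, and every planned iterate has primal gap at least $T\zeta=\mu^3$.

*The run.* Start LCG at $x_0$. By (a), $\Phi_0=\frac12+O(\mu)$. As $\mu$ is small in terms of $K$, at every planned iterate the target has gain greater than $\Phi_0$, while every other generator has gain at most $\Phi_0/K$. The only valid answer of Oracle 1 is therefore the target. By (b) and strict convexity, the line search ends at the next planned iterate.

Thus LCG follows the plan and receives all of $v_1,\dots,v_M$. Its first twenty answers are the points $(e_i,0)$, and their convex hull contains $x^*$.

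*Scaling.* Replace $P$ by $P/D$ and $f(x)$ by $f(Dx)/(\beta D^2)$, where $D=\Theta(1)$ bounds the diameter. The run is unchanged up to scaling, $\Phi_0\le1$, and the primal gaps become $\Omega(\mu^6/T)$. For small $\varepsilon$ we can choose $b$ so that these gaps exceed $\varepsilon$ and $T=b^{10}=\Omega(\mu^6/\varepsilon)$.

If $d=n-31$, then $\alpha=T^{2^{31-n}/10}\le T^{2^{28-n}}$. Otherwise $\alpha<4$. In both cases $M=\Omega(T/\alpha)=\Omega(T^{1-2^{28-n}})$, as required. ∎

Combining the two main bounds locates the dimension at which caching stops helping in the worst case.

**Corollary 5.4.** *Fix $K>1$ and $\delta>0$. Consider LCG with the guarded oracle on $n$-dimensional instances with $\beta,D,\Phi_0\le1$. As $\varepsilon\to0$, the worst-case number of misses needed to reach primal gap $\varepsilon$ is*

- *$o(1/\varepsilon)$ if $n\le(1-\delta)\log_2\log_2(1/\varepsilon)$;*
- *$\Theta(1/\varepsilon)$ if $n\ge\log_2\log_2(1/\varepsilon)+28$.*

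*Proof.* In the first case $(1/\varepsilon)^{2^{-n}}\ge2^{(\log_2(1/\varepsilon))^\delta}$, which outgrows the factor $120^n(n+1)!$ in Theorem 4.1. In the second case $(1/\varepsilon)^{2^{28-n}}\le2$, so Theorem 5.1 gives $\Omega(1/\varepsilon)$ misses. Lemma 2.1 gives the matching upper bound. ∎

## 6 Final Remarks

The guarded oracle keeps the convergence guarantees of Braun et al. [2016], because it is a valid implementation of Oracle 1. For $K=1$ it coincides with the plain oracle, so Theorem 3.1 shows that the assumption $K>1$ in Section 4 is necessary.

Braun et al. observe that the cached vertices suffice for primal progress once their convex hull contains a minimizer. This is correct, but Theorem 5.1 refutes the conclusion that only logarithmically many LP calls remain. LCG uses a cached vertex only if its gain exceeds $\Phi/K$, and it lowers $\Phi$ only if no vertex at all has gain above $\Phi$. Vertices that are irrelevant to the solution can therefore prolong a phase.

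Several questions remain. We have not optimized the constant $28$, and the exact exponent for the guarded oracle in small dimensions is open. Proposition 4.3 shows that Theorem 5.1 cannot hold in general with a quadratic objective, but we do not know whether the exponent $n/(n+2)$ is tight. Finally, both constructions use exact line search and depend on $\varepsilon$. They make no claim about other step size rules or about the asymptotic behavior on a single polytope.
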